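# Disentanglement from $2k$-wise Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how independent the coordinates of a representation must be for task sparsity to recover the true factors. Existing identifiability theory for nonlinear tasks on binary factors assumes that the learner has exactly as many features as there are factors. In practice the representation is much wider, and a pairwise mutual information penalty is relied on to control the surplus. We show that for tasks on at most $k\ge3$ factors, the required order of independence is exactly $2k$. Below this order, an encoder can *secret-share* the labels. For balanced binary tasks, this gives $t$-wise independent features of which each task reads only $\lfloor t/2\rfloor+1$, while each feature alone says nothing about the factors. At order $2k$, the ground truth is the unique sparsest solution among representations of every width. This holds for independent factors whenever the tasks determine them, and each factor has a marginal effect on its tasks and occurs in sufficiently varied contexts. Finally, we show that penalizing total correlation on the union of *two task masks* gives exact recovery at a finite penalty weight, and approximate recovery near the optimum.

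## 1 Introduction

Task sparsity favors the representation in which each task reads the fewest coordinates. Park et al. (2026) prove that this principle identifies $d$ binary factors from suitably rich nonlinear tasks, provided that the learned representation also has $d$ bits. Their method, Disentanglement from Task Sparsity (DTS), operates far from that regime, with 4096 bits per token for 32 attribute bits. Spare bits can store derived quantities, including the answers themselves. DTS therefore penalizes the mutual information between pairs of features, and its authors suggest higher-order penalties as future work.

How much independence does task sparsity need? Pairwise independence suffices in linear independent component analysis, so it might suffice here. Since a head reads $k$ features, order $k$ is another natural guess. It is also unclear whether even joint independence suffices, because a wide encoder can use biased bits and nuisance randomness, and can make some tasks denser to make others sparser.

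We show that the answer is $2k$. A factor reveals itself through the correlation between *two* tasks that use it. If the features read by those tasks are jointly independent, that correlation must pass through a feature that both read. One order lower, it can hide in the parity of two disjoint masks. Table 1 shows the resulting trade-off.

**Table 1: The threshold is $2k$.** Tasks are majorities of $k$ literals of $d$ uniform factors, with $k\ge3$ odd and $d\to\infty$ (Theorem 3).

| Order of independence $t$ | Least average mask size | Is the ground truth identified? |
|---|---|---|
| $2\le t\le 2k-3$ | $\lfloor t/2\rfloor+1-o(1)$ | No, it is strictly suboptimal |
| $2k-2$ or $2k-1$ | $k-o(1)$ | No, secret shares do as well |
| $t\ge 2k$ | $k$ | Yes |

The main work is the positive result. It follows from one inequality that holds for all encoders, masks and heads, and which also gives an objective with the correct global minimizers.

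## 2 Related Works

**Disentanglement from Task Sparsity.** Lachapelle et al. (2023) and Fumero et al. (2023) use sparse linear heads. Zheng et al. (2026) identify task-relevant blocks of continuous latents for nonlinear tasks, by comparing observationally equivalent models with invertible generators. The closest result is Theorem 3 of Park et al. (2026), whose proof uses equal width to reduce the encoder to a bijection of the cube. We allow arbitrary width, stochastic encoders, noisy labels and imperfect heads, and we need neither their anchors nor a task on every support. In exchange, we assume independent factors and varied contexts, which their equal-width theorem does not.

**Independence as an Inductive Bias.** Pairwise independence identifies square linear mixtures with at most one Gaussian source (Comon, 1994), and can be weakened further (Ribot et al., 2025). For nonlinear mixtures, joint independence alone is insufficient (Hyvärinen & Pajunen, 1999). Total correlation is a standard penalty (Chen et al., 2018), and independent coordinates are known to be able to hide information through synergy (Ver Steeg et al., 2017; Tokui & Sato, 2021). Our counterexample uses the folklore XOR form of secret sharing (cf. Shamir, 1979) and parity constructions of limited independence (Alon et al., 1986). We show that task sparsity rewards such codes, and determine when it stops doing so. The number $2k$ also governs uniqueness of sparse linear codes (Donoho & Elad, 2003). There it comes from two codes of one signal, whereas here it comes from two different tasks.

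**Latent Structure and Local Sampling.** Discrete latent graphs are identifiable from pure children (Gu, 2025) or triangular blocks (Lee & Gu, 2025). Neither is available when every task involves several factors. Averaging many responses to expose a latent variable is familiar from item response theory (Douglas, 2001). An exact model with independent features is also a local sampler of the labels, as studied by Viola (2012) and Kane et al. (2024). We share with that work the observation that outputs with disjoint inputs are independent, and use it to determine the exact average locality and all samplers attaining it.

## 3 Preliminaries

**Problem setting.** The factors $Z_1,\dots,Z_d$ are independent bits, each taking both values with probability at least $p>0$. A task $T$ is drawn from a fully supported distribution $\mu$ on a finite set. It has a nonempty support $S_T\subseteq[d]$ of size at most $k$, where $k\ge2$. Its label $Y_T$ takes finitely many values and has conditional law $f_T(Z_{S_T})$, which is a point mass for deterministic tasks. We write $\mu_i=\mu(i\in S_T)$ and assume $\mu_{\min}=\min_i\mu_i>0$. We write $\nu_i$ for $\mu$ conditioned on $i\in S_T$.

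**Models.** A *model* consists of features $W\in\{0,1\}^m$, masks $J_T\subseteq[m]$, and heads $g_T$ mapping $W_{J_T}$ to label distributions. The width $m$ and the conditional law of $W$ given $Z$ are arbitrary. The excess cross-entropy and the sparsity are

$$\ell_T=\mathbb E\,\mathrm{KL}\big(f_T(Z_{S_T})\,\|\,g_T(W_{J_T})\big),\qquad \mathcal L_{\rm task}=\mathbb E_\mu\,\ell_T,\qquad \mathcal L_{\rm sp}=\mathbb E_\mu|J_T|.$$

The ground truth has sparsity $s^\star=\mathbb E_\mu|S_T|$. This is the population form of DTS with one token. We omit its reconstruction loss, which acts on continuous activations before the bits are sampled. Random masks are covered by treating each (task, mask) pair as a task.

A model is *exact* if $\mathcal L_{\rm task}=0$. It is *$t$-wise independent* if every set of at most $t$ features is independent, with any marginals. It is *disentangled* if there is an injection $a:[d]\to[m]$ such that

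- for each $i$, either $W_{a(i)}=Z_i$ almost surely or $W_{a(i)}=1-Z_i$ almost surely, and
- $J_T=a(S_T)$ for every task.

Discarding the unread features of a disentangled model thus leaves exactly the factors. We say that **order $t$ identifies** if every exact, $t$-wise independent model with $\mathcal L_{\rm sp}\le s^\star$ is disentangled.

## 4 Motivation: Where Wide Representations Are Identifiable

We first show how low-order independence fails (Section 4.1). We then show that order $2k$ succeeds (Section 4.2) and that the two results meet (Section 4.3). Proofs are in Appendix A.

### 4.1 Low-order independence rewards secret sharing

**Theorem 1** (Secret Sharing). *Let $Z$ be uniform, let there be $N$ deterministic binary tasks, and let $t\ge2$. Put $s=\lfloor t/2\rfloor+1$ if every label is balanced, and $s=t+1$ otherwise.*

*(a) There is an exact, $t$-wise independent model in which every mask has size $s$ and each feature is independent of $Z$.*

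*(b) If $d\ge4tk$ and $d>16t\ln(Nt+1)$, there is an exact, $t$-wise independent model with masks of size $s$ whose features are deterministic functions of $Z$, each independent of each $Z_i$.*

For $t=2$ and balanced labels, the encoder stores $R_T$ and $R_T\oplus Y_T$ for a private random bit $R_T$. The task loss and all pairwise mutual informations vanish, and each task reads two bits. Whenever $s^\star>2$, this model beats the ground truth for all positive weights on the task, sparsity and pairwise penalties. Yet each of its features matches each factor only at chance.

Labels of $b$ bits can be shared bit by bit, giving pairwise independence with sparsity at most $3b$. The anchor assumptions of Park et al. can be met with three-valued labels. For $k\ge7$, their conclusion therefore fails when equal width is replaced by pairwise independence.

### 4.2 Order $2k$ identifies the factors at every width

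We make three assumptions on the tasks.

**Assumption 1** (Marginal Effects). *For every $T$ and $i\in S_T$, the laws of $Y_T$ given $Z_i=0$ and given $Z_i=1$ have total variation distance at least $\gamma>0$.*

This holds with $\gamma=p^{k-1}$ for conjunctions, disjunctions, counts and thresholds of literals that depend on their whole support. It also holds with this $\gamma$ for any deterministic task with an anchor, that is, a label value produced by exactly one input pattern.

**Assumption 2** (Varied Contexts). *For all $i\ne j$,*

$$\nu_i(j\in S_T)\le\eta\le\eta_0:=\frac{\gamma^3p^k}{576\,k^4}.$$

Uniformly random supports of size $k$ have $\eta=(k-1)/(d-1)$, so they qualify for large $d$. Since $\eta_0$ depends on neither $d$ nor $m$, a bounded number of supports per factor can also suffice.

**Assumption 3** (Separation). *For all $z\ne z'$, some task has $f_T(z_{S_T})\ne f_T(z'_{S_T})$.*

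This assumption is necessary, since otherwise the encoder could exchange $z$ and $z'$.

**Theorem 2** (Identifiability at Arbitrary Width). *Under Assumptions 1–3, order $2k$ identifies.*

### 4.3 The threshold is sharp

**Theorem 3** (Sparsity at Each Order). *Suppose Assumptions 1–3 hold, $Z$ is uniform, and every task is deterministic, binary and balanced, with $|S_T|=k$. Then an order $t\ge2$ identifies if and only if $t\ge2k$. For $2\le t<2k$, the least sparsity $s_t$ of an exact, $t$-wise independent model satisfies*

$$\lfloor t/2\rfloor+1-\frac{\eta}{6\eta_0}\ \le\ s_t\ \le\ \lfloor t/2\rfloor+1 .$$

Such tasks exist for every $k\ge3$ and all large $d$. Take the uniform distribution over majorities of $k$ literals on distinct factors, counting one literal twice if $k$ is even. These tasks are balanced and satisfy Assumptions 1 and 2. If they failed to separate $z$ from $z'$, one of them would be invariant under flipping some nonempty set of its inputs. Those inputs would then have no marginal effect, so Assumption 3 holds as well.

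## 5 Total Correlation on Pairs of Masks

It is unnecessary to enforce independence on all $\binom m{2k}$ sets of features. Let $\mathrm{TC}(W_A)$ be the KL divergence of the law of $W_A$ from the product of its marginals. Define

$$\tau(T,T')=\begin{cases}\mathrm{TC}(W_{J_T\cup J_{T'}})&\text{if }|J_T|,|J_{T'}|\le k,\\ 0&\text{otherwise.}\end{cases}$$

Each value comes from a table with at most $4^k$ cells, whatever the width. With $T,T'$ drawn independently from $\mu$, our objective is

$$\mathcal L_\lambda=\mathcal L_{\rm sp}+\lambda\Big(\mathcal L_{\rm task}+\frac{\mathbb E\,\tau(T,T')}{\mu_{\min}}\Big).$$

Set $\delta=\gamma p^k/(4k)$ and $\lambda_0=75k^2/\eta_0^2$. Feature $a$ *copies* factor $i$ if $\Pr(W_a\ne Z_i)\le\delta$ or $\Pr(W_a\ne1-Z_i)\le\delta$.

**Theorem 4** (Stable and Exact Recovery). *Suppose Assumptions 1 and 2 hold.*

*(a) For every model, there are a set $R\subseteq[d]$ and an injection $a:R\to[m]$ such that $a(i)$ copies $i$ for each $i\in R$, and*

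$$\mu\big(S_T\not\subseteq R\ \text{ or }\ J_T\ne a(S_T)\big)\ \le\ 2\,(\mathcal L_{\lambda_0}-s^\star).$$

*(b) If Assumption 3 also holds and $\lambda>\lambda_0$, then $\min\mathcal L_\lambda=s^\star$, and the minimizers are precisely the exact disentangled models.*

Part (a) says that a model within $\varepsilon$ of the optimum reads copies of the right factors, and nothing else, on all but a $2\varepsilon$ fraction of tasks. Theorem 2 follows from part (b), because an exact, $2k$-wise independent model has $\mathcal L_\lambda=\mathcal L_{\rm sp}$.

The proof has three steps. First, averaging over the contexts of a factor shows that almost every small mask among its tasks must reveal the factor itself. Second, a mask that reveals all its factors without spare bits is a bijective recoding of them, and two such masks overlap in a copy of their common factor. Third, a factor without a copy forces most of its tasks to read an extra feature, which outweighs all possible savings.

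## 6 Analysis

The following examples use supports of size $k$ whose incidence graph, joining each distinct support to its factors, has large girth. For all $r,k\ge2$, there are finite bipartite graphs of arbitrarily large girth with degree $r$ on one side and $k$ on the other (Füredi et al., 1995). Uniform weights on the resulting supports give $\eta=1/r$, so large girth is compatible with Assumption 2.

**Q: Is an order near $2k$ needed only for balanced binary labels?**

**A:** No. On such supports, order $2k-3$ fails for every choice of task functions.

**Proposition 5.** *Let $Z$ be uniform, let all supports have size $k\ge3$, and let the incidence graph have girth greater than $4k$. For arbitrary $f_T$, there is an exact, $(2k-3)$-wise independent model with masks of size $k$, in which each feature is a parity of at least two factors.*

**Q: Is it enough to make each mask independent internally?**

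**A:** No. The two shares $R_T$ and $R_T\oplus Y_T$ of a balanced label are already independent. The penalty has to compare different tasks.

**Q: Can Assumption 1 or Assumption 2 be dropped?**

**A:** Without either one, the ground truth need not be optimal at any prescribed order $t$. Take uniform factors. For Assumption 1, place a parity task on each support of a design with girth above $2t$. Any nonempty collection of at most $t$ supports has a factor lying in only one of them, so the labels are $t$-wise independent. For Assumption 2, place one majority task on each of several disjoint supports, so the labels are jointly independent. In both cases, using the labels as features gives sparsity 1.

**Q: Does Theorem 1 conflict with the empirical success of DTS?**

**A:** No. The construction uses several features per task, more than the reported architecture provides, and gradient descent may not find it. It shows that the pairwise objective does not by itself guarantee that success as the width grows.

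## 7 Closing Remarks

We determined the order of independence that lets task sparsity identify binary factors when their number is unknown. The order is $2k$, lower orders admit secret sharing, and it suffices to enforce independence on pairs of masks.

Several questions remain. First, our constants are conservative and exponential in $k$, so the guarantee does not cover small benchmarks such as CLEVR. Second, the factors must be independent, which excludes one-hot encodings of categorical attributes. Finally, our results concern population objectives. We have not studied the optimization of the proposed penalty or tested it empirically.

## A Proofs

Logarithms are natural and $\|\cdot\|$ is the $L^2$ norm. We use the standard fact that bits are uniform and $t$-wise independent if and only if the XOR of every nonempty set of at most $t$ of them is uniform.

### A.1 Proof of Theorem 1

Give each task $s-1\ge1$ *keys* $R_{T,1},\dots,R_{T,s-1}$, and put $R_{T,0}=0$ and $R_{T,s}=Y_T$. Its mask consists of the $s$ shares

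$$W_{T,r}=R_{T,r-1}\oplus R_{T,r},\qquad r=1,\dots,s.$$

Their XOR is $Y_T$, so the model is exact.

The XOR of a nonempty set $F$ of at most $t$ shares is an XOR of at most $2t$ keys and at most $t$ labels. All keys cancel only if $F$ is a union of complete masks. For $s=t+1$, this is impossible. For $s=\lfloor t/2\rfloor+1$, we have $2s>t$, so $F$ is then a single mask and its XOR is a balanced label. It remains to choose the keys so that the XOR is uniform whenever some key survives.

(a) Take independent uniform keys, independent of $Z$. Any XOR containing a key is then uniform given $Z$. This includes each single share.

(b) Let each key be a parity $\langle v,Z\rangle$, with the vectors $v\in\mathbb F_2^d$ drawn independently and uniformly. By Hoeffding's inequality, a fixed nonempty sum of these vectors has weight at most $d/4$ with probability at most $e^{-d/8}$. There are at most $(Nt+1)^{2t}<e^{d/8}$ sums of at most $2t$ vectors. We can therefore fix the vectors so that every such nonempty sum has weight greater than $d/4\ge tk$.

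The labels in the XOR of $F$ involve at most $tk$ factors. The surviving key parity thus contains a factor that they do not involve, and the XOR is uniform. Since $k+1\le tk$, the same argument shows that $W_{T,r}\oplus Z_i$ is uniform. Hence $W_{T,r}$ and $Z_i$ are independent. ∎

### A.2 Proof of Theorem 4

Put $\alpha=1/(6k^2)$ and $\pi_0=\eta_0^2/50$. Since $k\ge2$, $p\le1/2$ and $\gamma\le1$,

$$\eta_0=\frac{\alpha\gamma^2\delta}{24k},\qquad 2k\delta<p^k,\qquad 3\delta\le\frac{\gamma p}2,\qquad k\eta_0\le\frac\alpha2,\qquad \pi_0\le\frac{\alpha^2\delta^2}2. \tag{1}$$

Also $\operatorname{Var}Z_i\ge p/2$, and each pattern of $Z_{S_T}$ has probability at least $p^k$.

**Definition A.1.** *A task $T$ is* short *if $|J_T|\le|S_T|$. It* decodes *$i$ if some binary function of $W_{J_T}$ equals $Z_i$ with probability at least $1-\delta$. It is* tight *if it is short and decodes every $i\in S_T$.*

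We record three consequences of Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. Let $\widetilde W$ have independent coordinates with the same marginals as $W$, and let $T,T'$ be short. If $|F|\le1$ and $F$ depends only on the coordinates in $J_T\cup J_{T'}$, then

$$|\mathbb EF(W)-\mathbb EF(\widetilde W)|\le\sqrt{2\tau(T,T')}. \tag{2}$$

If $A,B\subseteq J_T\cup J_{T'}$ are disjoint, then $I(W_A;W_B)\le\tau(T,T')$. Hence, for $[0,1]$-valued $F$ and $G$,

$$|\operatorname{Cov}(F(W_A),G(W_B))|\le\sqrt{\tau(T,T')/2}. \tag{3}$$

Finally, fix $i\in S_T$. By Assumption 1, some set of labels has a probability $b_T$ under $f_T(Z_{S_T})$ satisfying the first relation below. Its probability $\hat b_T$ under $g_T(W_{J_T})$ satisfies the second:

$$\gamma_T:=\mathbb E[b_T\mid Z_i=1]-\mathbb E[b_T\mid Z_i=0]\ge\gamma,\qquad \|b_T-\hat b_T\|^2\le\ell_T/2. \tag{4}$$

We also use that, for $[0,1]$-valued variables, replacing one argument of a covariance changes it by at most the $L^1$ distance between the old and new arguments.

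#### A.2.1 Short masks decode their factors

**Lemma A.1** (Averaging). *Let $T$ be a random index with finite range, let $u_T$ be a function of $\widetilde W_{J_T}$ with $|J_T|\le k$, and let $\bar u=\mathbb E_Tu_T$. Suppose that*

$$\|\mathbb E_T[c(T)u_T]\|^2\le\theta\,\mathbb E_Tc(T)^2\quad\text{whenever }\mathbb E_Tc(T)=0.$$

*Then $h_T=\mathbb E[\bar u\mid\widetilde W_{J_T}]$ satisfies $\mathbb E_T\|\bar u-h_T\|^2\le k\theta$.*

*Proof.* Let $\Delta_aF=F-\mathbb E[F\mid\widetilde W_{[m]\setminus\{a\}}]$. This is an orthogonal projection, and $\Delta_au_T=0$ if $a\notin J_T$. Put $q_a=\Pr_T(a\in J_T)$ and $c(T)=\mathbf 1[a\in J_T]-q_a$. Then $\Delta_a\mathbb E_T[c(T)u_T]=(1-q_a)\Delta_a\bar u$, so

$$(1-q_a)^2\|\Delta_a\bar u\|^2\le\theta q_a(1-q_a).$$

Thus $(1-q_a)\|\Delta_a\bar u\|^2\le\theta q_a$, which also holds when $q_a=1$.

The Efron–Stein inequality states that $\operatorname{Var}F\le\sum_a\|\Delta_aF\|^2$ for a function of independent variables (Efron & Stein, 1981). Applied conditionally on $\widetilde W_{J_T}$, it gives $\|\bar u-h_T\|^2\le\sum_{a\notin J_T}\|\Delta_a\bar u\|^2$. Averaging over $T$ yields

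$$\mathbb E_T\|\bar u-h_T\|^2\le\sum_a(1-q_a)\|\Delta_a\bar u\|^2\le\theta\sum_aq_a\le k\theta.\qquad∎$$

**Lemma A.2** (Decoding). *Let $D$ be a set of short tasks that contain $i$ in their supports and do not decode $i$. If*

$$\mathbb E_{\nu_i}[\ell_T\mathbf 1_D]+\mathbb E_{\nu_i\otimes\nu_i}[\tau\,\mathbf 1_{D\times D}]\le\eta^2/50,$$

*then $\nu_i(D)\le\alpha\eta/\eta_0$.*

*Proof.* Assume $x=\nu_i(D)>0$, and put $\kappa^2=\eta/x$. In this proof, tasks are drawn independently from $\nu_i(\cdot\mid D)$. Then

$$\Pr_T(j\in S_T)\le\kappa^2\ \ (j\ne i),\qquad \mathbb E_T\ell_T\le\kappa^2/2,\qquad \xi:=\sqrt{2\,\mathbb E\tau}\le\kappa^2/5.$$

Using (4), define

$$v_T=\frac\gamma{\gamma_T}\big(b_T-\mathbb E[b_T\mid Z_i=0]\big),\qquad u_T=\frac\gamma{\gamma_T}\big(\hat b_T-\mathbb E[b_T\mid Z_i=0]\big).$$

Here $u_T$ is a function of $W_{J_T}$ with $|u_T|\le1$, and $\mathbb E_T\|u_T-v_T\|^2\le\kappa^2/4$. The residual $r_T=v_T-\gamma Z_i$ satisfies $\mathbb E[r_T\mid Z_i]=0$. Moreover $\|r_T\|^2\le1/4$, because $v_T$ ranges over an interval of length at most 1.

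*Step 1: average out the context.* Expand $r_T$ in the orthonormal basis of products of standardized factors. Its coefficient $\hat r_T(A)$ vanishes unless $A\subseteq S_T$ and $A\not\subseteq\{i\}$. For any function $c$ of the task, Cauchy–Schwarz gives

$$\|\mathbb E_T[c\,r_T]\|^2\le\sum_{A\not\subseteq\{i\}}\Pr_T(A\subseteq S_T)\,\mathbb E_T[c^2\hat r_T(A)^2]\le\frac{\kappa^2}4\,\mathbb E_Tc^2.$$

Cauchy–Schwarz also gives $\|\mathbb E_T[c(u_T-v_T)]\|^2\le(\kappa^2/4)\,\mathbb E_Tc^2$. Therefore

$$\|\mathbb E_T[c\,(u_T-\gamma Z_i)]\|^2\le\kappa^2\,\mathbb E_Tc^2. \tag{5}$$

Taking $c=1$ shows that $\bar u=\mathbb E_Tu_T$ satisfies $\|\bar u(W)-\gamma Z_i\|\le\kappa$.

*Step 2: pass to independent features.* If $\mathbb E_Tc=0$, the term $\gamma Z_i$ drops out of (5). Expand $\|\mathbb E_T[c\,u_T]\|^2$ into products $u_Tu_{T'}$. By (2), replacing $W$ with $\widetilde W$ changes it by at most

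$$\mathbb E\big[|c(T)c(T')|\sqrt{2\tau(T,T')}\big]\le\xi\,\mathbb E_Tc^2.$$

Lemma A.1 thus applies with $\theta=\kappa^2+\xi$. It gives functions $h_T$ of the coordinates in $J_T$, with $|h_T|\le1$, such that $\mathbb E_T\|(\bar u-h_T)(\widetilde W)\|^2\le k(\kappa^2+\xi)$.

*Step 3: pass back.* We have

$$(\bar u-h_T)^2=\mathbb E_{T',T''}[u_{T'}u_{T''}]-2\,\mathbb E_{T'}[u_{T'}h_T]+h_T^2.$$

Each product involves at most two masks. Applying (2) and averaging costs at most $4\xi$, so

$$\mathbb E_T\|(\bar u-h_T)(W)\|^2\le k\kappa^2+(k+4)\xi\le2k\kappa^2.$$

Together with Step 1, this gives $\mathbb E_T\|h_T(W)-\gamma Z_i\|^2\le(1+\sqrt{2k})^2\kappa^2\le6k\kappa^2$. By Markov's inequality, the guess $\mathbf 1[h_T(W)>\gamma/2]$ for $Z_i$ has average error at most $24k\kappa^2/\gamma^2$. No task in $D$ decodes $i$, so this bound is at least $\delta$. Hence $x\le24k\eta/(\gamma^2\delta)=\alpha\eta/\eta_0$. ∎

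#### A.2.2 Tight masks share a copy

**Lemma A.3** (Intersection). *(a) A tight task has $|J_T|=|S_T|$.*

*(b) If $T,T'$ are tight, $S_T\cap S_{T'}=\{i\}$ and $\tau(T,T')<\delta^2$, then some $a\in J_T\cap J_{T'}$ copies $i$.*

*Proof.* (a) Collect the decoders into a map $H:\{0,1\}^{J_T}\to\{0,1\}^{S_T}$. Then $\Pr(H(W_{J_T})\ne Z_{S_T})\le k\delta<p^k$, so $H$ is onto. Since $T$ is short, $H$ is a bijection.

(b) Let $H'$ be the corresponding bijection for $T'$. The decoders $H_i$ and $H'_i$ of $Z_i$ have covariance at least $p/2-2\delta\ge\delta$. By (3), the masks cannot be disjoint. Choose $a\in J_T\cap J_{T'}$, and let $F,F'$ be the $a$-th coordinates of $H^{-1},H'^{-1}$. Each of $F(Z_{S_T})$ and $F'(Z_{S_{T'}})$ differs from $W_a$ with probability at most $k\delta$. They therefore disagree with probability at most $2k\delta<p^k$.

Suppose that $F$ takes both values on the patterns with $z_i=x$, for some $x\in\{0,1\}$. Condition on any value of $Z_{S_{T'}}$ with $Z_i=x$. This fixes $F'$ and does not affect the law of $Z_{S_T\setminus\{i\}}$, so the conditional probability of disagreement is at least $p^{k-1}$. The total probability of disagreement is then at least $p^k$, a contradiction.

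Thus $F$ depends on $z_i$ alone. As a coordinate of a bijection it is nonconstant, so it equals $z_i$ or $1-z_i$. Consequently the decoder $H_i(w)$ is $w_a$ or $1-w_a$, and its error is at most $\delta$. ∎

Define the local penalty of factor $i$ by

$$\pi_i=\mathbb E_{\nu_i}\ell_T+\mathbb E_{\nu_i\otimes\nu_i}\tau,$$

and let $K_i$ be the set of tight tasks whose supports contain $i$.

**Lemma A.4** (A Common Copy). *If $\pi_i\le\pi_0$ and $\nu_i(K_i)>\alpha$, then some feature $a(i)$ copies $i$ and satisfies*

$$\nu_i\big(T\text{ is short and }a(i)\notin J_T\big)\le\pi_i/\pi_0.$$

*Proof.* By averaging, some $T'\in K_i$ has $\mathbb E_{T\sim\nu_i}[\ell_T+\tau(T,T')]\le\pi_i/\alpha$. Let $B$ be the set of tasks with $\ell_T+\tau(T,T')\ge\delta^2$. Markov's inequality and (1) give

$$\nu_i(B)\le\frac{\pi_i}{\alpha\delta^2}\le\frac\alpha2\cdot\frac{\pi_i}{\pi_0}.$$

The tasks sharing a factor other than $i$ with $T'$ have $\nu_i$-mass at most $k\eta_0\le\alpha/2$. Hence some $T\in K_i\setminus B$ has $S_T\cap S_{T'}=\{i\}$. Lemma A.3 gives a copy $a(i)\in J_{T'}$.

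Now let $T$ be any short task with $i\in S_T$ and $a(i)\notin J_T$. We have $\operatorname{Cov}(b_T,Z_i)=\gamma_T\operatorname{Var}Z_i\ge\gamma p/2$. By (3) and (4),

$$\sqrt{\tau(T,T')/2}\ \ge\ |\operatorname{Cov}(\hat b_T,W_{a(i)})|\ \ge\ \gamma p/2-\delta-\sqrt{\ell_T/2}.$$

So $\sqrt{\ell_T/2}+\sqrt{\tau(T,T')/2}\ge\delta$, which implies $T\in B$. ∎

#### A.2.3 Missing a factor costs more than it saves

*Proof of Theorem 4(a).* Assumption 2 remains valid with $\eta=\eta_0$, and we use that value. Divide the factors into three classes:

- $i$ is *penalized* if $\pi_i>\pi_0$;
- $i$ is *found* if $\pi_i\le\pi_0$ and $\nu_i(K_i)>\alpha$;
- $i$ is *lost* otherwise.

Let $R$ be the set of found factors, with $a(i)$ as in Lemma A.4. The map $a$ is injective, because a feature copying both $i$ and $j\ne i$ would give $|\operatorname{Cov}(Z_i,Z_j)|\ge p/2-2\delta>0$. Call $T$ *aligned* if $S_T\subseteq R$ and $J_T=a(S_T)$. Let $w$ be the $\mu$-mass of the unaligned tasks.

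Let $\mathcal E$ consist of the tasks that contain a penalized factor, together with the short tasks that omit $a(i)$ for some found $i\in S_T$. By the definition of penalized factors and Lemma A.4,

$$\mu(\mathcal E)\le\sum_i\frac{\mu_i\pi_i}{\pi_0}\le\frac k{\pi_0}\Big(\mathcal L_{\rm task}+\frac{\mathbb E\tau}{\mu_{\min}}\Big). \tag{6}$$

The second inequality uses $\mu_i\pi_i=\mathbb E_\mu[\ell_T\mathbf 1_{i\in S_T}]+\mu_i^{-1}\mathbb E_{\mu\otimes\mu}[\tau\,\mathbf 1_{i\in S_T\cap S_{T'}}]$.

For a lost factor $i$, let $D_i$ be the set of short tasks that contain $i$ and do not decode it. Lemma A.2 gives $\nu_i(D_i)\le\alpha$. Let $\mathcal F=\bigcup_{i\text{ lost}}(D_i\cup K_i)$. Every task containing a lost factor is unaligned, so

$$\mu(\mathcal F)\le2\alpha\sum_{i\text{ lost}}\mu_i\le2\alpha kw. \tag{7}$$

We claim that every short unaligned task lies in $\mathcal E\cup\mathcal F$. Let $T\notin\mathcal E$ be short. It contains no penalized factor, and it reads $a(i)$ for each found $i\in S_T$, so it decodes those factors. If it contains no lost factor, then $J_T\supseteq a(S_T)$, and shortness makes it aligned. Otherwise, either it fails to decode one of its lost factors or it is tight. In both cases it lies in $\mathcal F$, which proves the claim.

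The difference $|J_T|-|S_T|$ is zero on aligned tasks, at least $1$ on tasks that are not short, and always at least $-k$. Therefore

$$\mathcal L_{\rm sp}-s^\star\ \ge\ w-(k+1)\big(\mu(\mathcal E)+\mu(\mathcal F)\big).$$

Insert (6) and (7), and use $2\alpha k(k+1)\le1/2$ and $k(k+1)/\pi_0\le\lambda_0$. This gives $\mathcal L_{\lambda_0}-s^\star\ge w/2$. ∎

*Proof of Theorem 4(b).* Exact disentangled models have $\mathcal L_\lambda=s^\star$, and part (a) gives $\mathcal L_\lambda\ge\mathcal L_{\lambda_0}\ge s^\star$ for every model. Suppose $\mathcal L_\lambda=s^\star$. Then $w=0$, so $R=[d]$ and all tasks are aligned. Since $\lambda>\lambda_0$, the model is also exact.

Let $\hat Z_i$ be whichever of $W_{a(i)}$ and $1-W_{a(i)}$ differs from $Z_i$ with probability at most $\delta$. Regard $g_T$ as a function of $\hat Z_{S_T}$. Exactness gives $g_T(\hat Z_{S_T})=f_T(Z_{S_T})$ almost surely. For every pattern $z$,

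$$\Pr(\hat Z_{S_T}=Z_{S_T}=z)\ge p^k-k\delta>0,$$

so $g_T=f_T$. Thus, almost surely, $f_T(\hat Z_{S_T})=f_T(Z_{S_T})$ for all tasks. Assumption 3 gives $\hat Z=Z$ almost surely. ∎

### A.3 Proof of Theorems 2 and 3

An exact, $2k$-wise independent model has $\tau\equiv0$, so $\mathcal L_\lambda=\mathcal L_{\rm sp}$. If $\mathcal L_{\rm sp}\le s^\star$, Theorem 4(b) shows that it is disentangled. This proves Theorem 2 and the case $t\ge2k$ of Theorem 3.

Let $2\le t<2k$ and $r=\lfloor t/2\rfloor<k$. Theorem 1(a) gives an exact, $t$-wise independent model of sparsity $r+1\le k=s^\star$ that is not disentangled. So order $t$ does not identify, and $s_t\le r+1$.

For the lower bound, take any exact, $t$-wise independent model. Let $D_i$ be the set of tasks with $i\in S_T$ and $|J_T|\le r$ that do not decode $i$. Since $2r\le t$, the function $\tau$ vanishes on $D_i\times D_i$. Lemma A.2 gives $\nu_i(D_i)\le\alpha\eta/\eta_0$. By Lemma A.3(a), every task with $|J_T|\le r$ lies in some $D_i$. Since $\sum_i\mu_i=k$, these tasks have mass at most $k\alpha\eta/\eta_0$. Hence

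$$\mathcal L_{\rm sp}\ge(r+1)\Big(1-\frac{k\alpha\eta}{\eta_0}\Big)\ge r+1-\frac\eta{6\eta_0}.\qquad∎$$

### A.4 Proof of Proposition 5

Give each distinct support $S$ its own $k$ features. Numbering its factors $1,\dots,k$, set

$$W^S_j=Z_1\oplus Z_j\quad(j\ge2),\qquad W^S_1=Z_1\oplus W^S_2\oplus\dots\oplus W^S_k.$$

Then $Z_1$ is the XOR of all $k$ features, and for $j\ge2$, $Z_j$ is the XOR of all of them except $W^S_j$. The recoding is linear and invertible, so every task on $S$ has an exact head. Expressing a single factor as an XOR takes at least $k-1\ge2$ of these features. In particular, each feature is a parity of at least two factors.

Suppose that a nonempty set of at most $2k-3$ features has XOR zero. Grouping them by support gives at most $2k-3$ nonzero vectors $v_S\in\mathbb F_2^S$ that sum to zero. Join each such $S$ to the factors occurring in $v_S$. A cycle in this graph would have length below $4k$, so the graph is a forest. It has an edge, and hence at least two leaves. Every factor has even degree, so both leaves are supports whose $v_S$ is a single factor. These two supports contribute at least $2(k-1)$ features, a contradiction.

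Every nonempty XOR of at most $2k-3$ features is therefore a nonzero linear form in $Z$, and is uniform. ∎
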